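# Closures of the duality states and accessible optimal values in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study linear optimization problems with $n\ge2$ variables and constraints depending continuously on an index in a compact Hausdorff space $T$, under uniform perturbations of all the data. Goberna and Todorov proved that the primal, dual and primal-dual partitions of this space of problems have the same stable elements, and that these are dense. We determine what happens near every problem, stable or not. For each pair of primal and dual optimal values, we describe in terms of the data the closure of the set of problems having those values. This gives the closures of all six duality states. In particular, a problem with finite primal value and a duality gap can be perturbed arbitrarily little so as to have any pair of values allowed by weak duality. If $|T|\ge n+1$, the states accessible from a problem form one of exactly nine sets (seven if $T$ is finite). Under the same assumption, we find all groupings of the states that have the same stable problems. We also extend the density theorem to each of these classes of problems except one, whose closure we compute.

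**Key words** linear semi-infinite programming – duality states – duality gap – stability

## 1 Introduction

Fix an integer $n\ge2$ and a non-empty compact Hausdorff space $T$. A parameter $\pi=(a,b,c)\in\Pi:=\mathcal C(T)^n\times\mathcal C(T)\times\mathbb R^n$ determines the dual pair

$$P:\quad \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$

$$D:\quad \text{Max } \sum_{t\in T}\lambda_tb_t\quad\text{s.t. } \sum_{t\in T}\lambda_ta_t=c,\ \lambda\in\mathbb R_+^{(T)},$$

where $\mathbb R_+^{(T)}$ consists of the finitely supported non-negative functions on $T$. We give $\Pi$ the supremum norm. The optimal values are extended real numbers with $v^P(\pi)\ge v^D(\pi)$.

Each of $P$ and $D$ is inconsistent (I), bounded (B) or unbounded (U). The state of $P$ defines the *primal partition* of $\Pi$, and the state of $D$ the *dual partition*. The two together define the *primal-dual partition* into the six *duality states* of Table 1.

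| | $v^P=+\infty$ | $v^P\in\mathbb R$ | $v^P=-\infty$ |
|---|---|---|---|
| $v^D=-\infty$ | $\Pi_{II}$ | $\Pi_{BI}$ | $\Pi_{UI}$ |
| $v^D\in\mathbb R$ | $\Pi_{IB}$ | $\Pi_{BB}$ | |
| $v^D=+\infty$ | $\Pi_{IU}$ | | |

Table 1

We also use the finer *value partition*, whose cells are

$$\Pi(\alpha,\beta):=\{\pi\in\Pi : v^P(\pi)=\alpha,\ v^D(\pi)=\beta\},\qquad -\infty\le\beta\le\alpha\le+\infty .$$

A parameter is *stable* for a partition if it is interior to its cell. The state $i$ is *accessible* from $\pi$ if $\pi\in\operatorname{cl}\Pi_i$.

Goberna and Todorov characterized the interiors of the duality states in [6]. In [7, Theorems 2 and 3] they proved that the three partitions have the same stable parameters and that these are dense. A main step was [7, Theorem 1]: $\Pi_{BI}$ and $\Pi_{IB}$ lie in the closure of each of $\Pi_{BB}$, $\Pi_{UI}$, $\Pi_{IU}$, while $\Pi_{II}$ lies in $\operatorname{cl}\Pi_{UI}$ and, if $|T|\ge n+1$, in $\operatorname{cl}\Pi_{IU}$. These results do not determine the states accessible from a given unstable parameter, nor the closures of the three states with empty interior.

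The primal-dual partition was later studied without continuity assumptions in [10] and refined by solvability in [1]. Ill-posedness relative to partitions is also the subject of the note [8], which we have not been able to consult. Nunez [9] characterized the boundary of the set of primal-dual consistent data in convex programming. For arbitrary index sets, Cánovas, López, Parra and Toledo studied the boundaries of the sets of consistent and of solvable problems [2, 3], and gave sufficient conditions for lying on both [4]. For semidefinite programs, Tsuchiya, Lourenço, Muramatsu and Okuno [11] studied the limiting values, between $v^D$ and $v^P$, produced by a particular regularization.

This paper improves the results of [7] in three ways.

1. For every $T$, we compute the closure of each cell of the value partition and of each duality state (Theorems 1 and 2). The main point is that all the cells $\Pi(\alpha,\beta)$ with $\alpha$ finite and $\beta<\alpha$ have the same closure, namely $\operatorname{cl}\Pi_{BI}$. For infinite $T$, this set is strictly smaller than $\operatorname{cl}\Pi_{IB}$. The two closures are described by one condition, involving the accumulation points of $T$ and a subspace of dimension $n-2$ or $n-1$, respectively.
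2. For $|T|\ge n+1$, we list all sets of states that occur as the set of states accessible from a parameter (Theorem 3). The coincidence of the three notions of stability becomes a special case of a necessary and sufficient condition (Corollary 2).
3. For $|T|\ge n+1$, we determine the closure of the set of parameters having each given set of accessible states (Theorem 4). This extends the density theorem of [7] to the unstable parameters.

To our knowledge these results are new, apart from the following. Statements (i) and (ii) of Theorem 2 follow from [6, 7] when $|T|\ge n+1$, and statement (iv) is a counterpart in our setting of the descriptions in [3, 4, 9]. We prove them because the classification needs them in this form.

Section 2 collects notation and perturbation lemmas. Sections 3 and 4 treat the value partition and the primal-dual partition. Section 5 classifies the parameters by their accessible states.

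## 2 Preliminaries

Norms of vectors are Euclidean. We write $\operatorname{cone}$ for the convex conical hull, which always contains the origin, and $\operatorname{acc}T$ for the set of accumulation points of $T$. The set $\operatorname{acc}T$ is compact, and it is empty exactly when $T$ is finite. Put $z_t:=(a_t,b_t)$, $e:=(0_n,1)$, and

$$M:=\operatorname{cone}a(T),\qquad N:=\operatorname{cone}z(T),\qquad K:=N-\mathbb R_+e .$$

We also write $\pi=(z,c)$. Objects attached to a perturbed parameter carry its index or accent.

We use the following standard facts [5]. The cone generated by a compact set is closed if the origin is not in the convex hull of that set. The problem $P$ is consistent if and only if $e\notin\operatorname{cl}N$, or equivalently $e\notin\operatorname{cl}K$. Finally,

$$v^D=\sup\{\gamma:(c,\gamma)\in N\}=\sup\{\gamma:(c,\gamma)\in K\},$$

and $v^P=\sup\{\gamma:(c,\gamma)\in\operatorname{cl}K\}$ when $P$ is consistent.

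Our conditions involve the sets

$$R:=\{x\in\mathbb R^n:\|x\|=1,\ a_t'x\ge0\text{ for all }t\in T\},$$

$$X:=\{c'x:x\in R\},\qquad Y:=\{\eta\in\mathbb R:(0_n,\eta)\in\operatorname{conv}z(T)\}.$$

Both $X$ and $Y$ are compact, and $Y$ is an interval. We set $\min\emptyset=+\infty$ and $\max\emptyset=-\infty$.

**Lemma 1** *The following statements hold.*

(i) *For each closed $J\subset\mathbb R$, the sets $\{\pi:X\cap J\ne\emptyset\}$ and $\{\pi:Y\cap J\neq\emptyset\}$ are closed.*

(ii) *If $Y=\emptyset$, then $M$ is closed and some $x$ satisfies $a_t'x>0$ for all $t$. In particular, $X$ and $Y$ are not both empty.*

(iii) *$c\in\operatorname{cl}M$ if and only if $\min X\ge0$, and $c\in\operatorname{int}M$ if and only if $\min X>0$.*

(iv) *$P$ is consistent if $\max Y<0$, and inconsistent if $\max Y>0$.*

(v) *If $c\in\operatorname{int}M$, then $v^P=v^D$.*

*Proof* Statement (i) follows from compactness of the unit sphere and from the Hausdorff continuity of the compact set $\operatorname{conv}z(T)$ as a function of $z$. Statements (ii) and (iii) follow by separation.

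(iv) If $\max Y>0$, then $e\in N$. If $\max Y<0$, then $N$ is closed and $e\notin N$.

(v) The vector $c$ is interior to a simplex contained in $M$. Lifting its vertices to $K$ shows that $(c,\gamma_0)\in\operatorname{int}K$ for all sufficiently negative $\gamma_0$. Hence $(c,\gamma)\in\operatorname{cl}K$ implies $(c,\gamma_1)\in K$ for all $\gamma_1<\gamma$. This proves the claim when $P$ is consistent. Otherwise $e\in\operatorname{cl}K$, so $\{c\}\times\mathbb R\subset\operatorname{cl}K$ and $v^D=+\infty$. ∎

The next two lemmas are variants of the approximation lemma [7, Lemma 1(ii)].

**Lemma 2** *Let $V$ be a finite-dimensional space and $S$ a finite set with $|S|>\dim V$. Suppose that $\sum_{s\in S}\lambda_sp_s=0$, where $p_s\in V$ and $\lambda$ is a probability vector. Then there are $p_s^r\to p_s$ in $V$ and probability vectors $\lambda^r\to\lambda$ such that $\sum_s\lambda^r_sp^r_s=0$ and $\operatorname{cone}\{p_s^r:s\in S\}=V$.*

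*Proof* Choose strictly positive probability vectors $\lambda^r\to\lambda$, and points $q^r_s\to p_s$ whose affine hull is $V$. Put $p_s^r:=q_s^r-\sum_{j\in S}\lambda_j^rq_j^r$. These vectors span $V$, and their combination with the positive weights $\lambda^r_s$ vanishes. ∎

**Lemma 3** *Let $\max Y\ge0$, and let $V\supset a(T)$ be a subspace of $\mathbb R^n$ with $\dim V<|T|$. Then $\pi$ is a limit of parameters $\pi^r=(a^r,b^r,c)$ with $V\subset M_r$ and $\max Y_r>0$.*

*Proof* Take a finite $S\subset T$ with $|S|>\dim V$ and a probability vector $\lambda$ on $S$ such that $\sum\lambda_sa_s=0_n$ and $\sum\lambda_sb_s\ge0$. Apply Lemma 2 to the vectors $a_s$, obtaining $a_s^r$ and $\lambda^r$. Choose $b_s^r\to b_s$ with $\sum\lambda_s^rb_s^r>0$. Urysohn functions with disjoint supports extend these changes from $S$ to $T$ without increasing their size. ∎

For a unit vector $x\in\mathbb R^n$, let $H_x:=\{(p,\gamma)\in\mathbb R^n\times\mathbb R:x'p=0\}$. This space has dimension $n$ and contains $e$.

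**Definition 1** Let $0\le d\le n-1$. A *$d$-certificate* of $\pi$ is a pair $(x,L)$, where $x\in R$, $c'x=0$, and $L$ is a $d$-dimensional subspace of $H_x$ such that

$$0_{n+1}\in\operatorname{conv}(z(T)\cap L)\qquad\text{and}\qquad z(\operatorname{acc}T)\cap L\ne\emptyset .$$

Let $\Gamma_d$ be the set of parameters having a $d$-certificate. For $\beta\in\mathbb R$, let $\Gamma_{n-1}^\beta$ be the set of parameters having an $(n-1)$-certificate with $(c,\beta)\in L$.

Since $L$ can be enlarged inside $H_x$, we have

$$\Gamma_{n-2}\subset\Gamma_{n-1}^\beta\subset\Gamma_{n-1}\subset\{\pi:0\in X\cap Y\}.\tag{1}$$

**Lemma 4** *The sets $\Gamma_d$ and $\Gamma_{n-1}^\beta$ are closed.*

*Proof* Let $\pi^r\to\pi$, with certificates $(x^r,L_r)$. By Carathéodory's theorem, the origin is a convex combination of $d+1$ points of $z^r(T)\cap L_r$. Choose also a point of $z^r(\operatorname{acc}T)\cap L_r$. Along a subsequence, these points, the weights, the vectors $x^r$ and the subspaces $L_r$ all converge. As $z(T)$ and $z(\operatorname{acc}T)$ are compact, the limits give a certificate of $\pi$. The condition $(c^r,\beta)\in L_r$ also passes to the limit. ∎

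The following lemma is our main tool. Its second part allows us to insert any countable set of generators into $N$. Urysohn functions were used to create non-closed cones in [7, Proposition 1].

**Lemma 5** *Let $(x,L)$ be a $d$-certificate of $\pi$, let $u:=(x,0)$, and let $\varepsilon>0$.*

(i) *There is a continuous $\hat z$ within $\varepsilon$ of $z$ such that $(x,L)$ is a certificate of $(\hat z,c)$, the set $W:=\hat z(T)\cap H_x$ is finite, $\operatorname{cone}W=L$, and any $d$ or fewer distinct elements of $W$ are linearly independent.*

(ii) *For every non-empty countable $G\subset\mathbb R^{n+1}$, there are a continuous $\tilde z$ within $\varepsilon$ of $z$ and a compact set $Z\subset\{\zeta:u'\zeta>0\}$ such that*

$$\operatorname{cone}(L\cup G)\subset\tilde N\subset\operatorname{cone}(L\cup G\cup Z).\tag{2}$$

*Proof* Let $0<\delta<\varepsilon/4$.

(i) Choose $t_0\in\operatorname{acc}T$ with $z_{t_0}\in L$, and a finite $S\ni t_0$ with $z(S)\subset L$ and $0_{n+1}\in\operatorname{conv}z(S)$. Put $p_s:=z_s$ for $s\in S$. Now enlarge $S$, until $|S|>d$, by points $s$ with $\|z_s-z_{t_0}\|<\delta$, and put $p_s:=z_{t_0}$ for these points.

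Lemma 2 gives $\zeta_s\in L$ with $\|\zeta_s-p_s\|<\delta$ and $\operatorname{cone}\{\zeta_s:s\in S\}=L$. This equality persists under small changes within $L$. We may therefore assume that any $d$ of the $\zeta_s$ are linearly independent.

Choose pairwise disjoint open sets $O_s\ni s$ on which $\|z_t-z_s\|<\delta$. Choose continuous $\psi_s:T\to[0,1]$ vanishing outside $O_s$ and equal to $1$ on a neighbourhood of $s$. Define

$$\hat z:=\Big(1-\sum_{s\in S}\psi_s\Big)(z+\delta u)+\sum_{s\in S}\psi_s\zeta_s,\qquad Z:=z(T)+\delta u .$$

Then $\hat z$ is within $3\delta$ of $z$, and $u'\zeta\ge\delta$ on $Z$. Thus $u'\hat z_t\ge0$, with equality exactly when $\psi_s(t)=1$ for some $s$. Hence $W=\{\zeta_s:s\in S\}$, and (i) follows. Note also that $\hat z(T)\subset\operatorname{cone}(L\cup Z)$.

(ii) The function $\hat z$ equals $\zeta_{t_0}$ on an open neighbourhood $U$ of $t_0$. Separate a point of $U\setminus\{t_0\}$ from $t_0$ by disjoint open subsets of $U$, and repeat inside the one containing $t_0$. This yields pairwise disjoint non-empty open sets $U_k\subset U\setminus\{t_0\}$, $k\in\mathbb N$.

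Take continuous $\varphi_k:T\to[0,1]$ vanishing outside $U_k$ and equal to $1$ at some point $t_k$. Write $G=\{g_k:k\in\mathbb N\}$, allowing repetitions, and put

$$\tilde z:=\hat z+\delta\sum_{k=1}^\infty\frac{2^{-k}}{1+\|g_k\|}\,\varphi_kg_k .$$

The series converges uniformly, $\tilde z$ is within $4\delta$ of $z$, and the second inclusion in (2) holds. Since $\tilde z=\hat z$ on $S$, we have $L\subset\tilde N$. Therefore $\tilde N$ contains $\tilde z_{t_k}-\zeta_{t_0}$, which is a positive multiple of $g_k$. ∎

**Lemma 6** *Every $\pi\in\Gamma_{n-1}$ is a limit of parameters $\tilde\pi$ having an $(n-1)$-certificate $(x,\tilde L)$ with $e\notin\tilde L$. If $\pi\in\Gamma^\beta_{n-1}$, we can also require $(\tilde c,\beta)\in\tilde L$.*

*Proof* Let $(x,L)$ be the given certificate, and suppose that $e\in L$. Then $L=\{(p,\gamma)\in H_x:\nu'p=0\}$ for a unit vector $\nu\perp x$. For small $\delta>0$, apply the linear map $(p,\gamma)\mapsto(p+\delta\gamma\nu,\gamma)$ to $z$ and $L$. The map preserves $x'p$ and sends $L$ to $\tilde L=\{(p,\gamma)\in H_x:\nu'p=\delta\gamma\}$, which does not contain $e$. Take $\tilde c:=c$ for the first assertion and $\tilde c:=c+\delta\beta\nu$ for the second. ∎

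## 3 The value partition

**Proposition 1** *Let $\pi\in\Pi(\alpha,\beta)$ with $\alpha>\beta$. If $\alpha$ is finite, then $\pi\in\Gamma_{n-2}$. If $\alpha=+\infty$ and $\beta$ is finite, then $\pi\in\Gamma^\beta_{n-1}$.*

*Proof* One of the values is finite, so $c\in\operatorname{cl}M$. By Lemma 1(v), $c\notin\operatorname{int}M$. Lemma 1(iii) then gives $x\in R$ with $c'x=0$. Moreover $e\notin N$, since otherwise both values would be infinite.

The cone $N$ is not closed. If it were, $e\notin N$ would imply that $P$ is consistent and that $K=N-\mathbb R_+e$ is closed. This would give $\alpha=\beta$.

Let $L_0:=N\cap(-N)$. Then $L_0\subset H_x$ and $e\notin L_0$. If a positive combination of elements of $N$ belongs to $L_0$, so does each of those elements.

We claim that $z_{t_0}\in L_0$ for some $t_0\in\operatorname{acc}T$. Otherwise $z^{-1}(L_0)$ consists of isolated points, so its complement $T_1$ is compact. Let $Q$ be the orthogonal projection onto $L_0^\perp$. By the preceding observation, $0_{n+1}\notin\operatorname{conv}Qz(T_1)$. Then $N=L_0+\operatorname{cone}Qz(T_1)$ is an orthogonal sum of closed sets and is closed, a contradiction.

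Since $-z_{t_0}\in N$, there is a relation $z_{t_0}+\sum\lambda_tz_t=0_{n+1}$ with $\lambda\in\mathbb R_+^{(T)}$. Every vector occurring in it with positive weight lies in $L_0$. Thus $(x,L_0)$ is a certificate, and $\dim L_0\le n-1$ because $e\in H_x\setminus L_0$.

If $\dim L_0\le n-2$, both conclusions follow by enlarging $L_0$. Suppose that $\dim L_0=n-1$. Then $H_x=L_0\oplus\mathbb Re$, so $(c,\gamma)\in L_0$ for a unique $\gamma$. If $(c,\gamma_1)\in N$ with $\gamma_1>\gamma$, subtracting $(c,\gamma)$ gives $e\in N$. Hence $\beta=\gamma$, and $\pi\in\Gamma_{n-1}^\beta$.

Finally, if $P$ had a feasible point $\bar x$ in this case, the functional $(\bar x,-1)$ would be non-negative on $N$ and so would vanish on $L_0$. Then $c'\bar x=\beta$, contradicting $\alpha>\beta$. Thus $\dim L_0=n-1$ is possible only when $\alpha=+\infty$. ∎

**Theorem 1** *For every non-empty compact Hausdorff space $T$, the following statements hold.*

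(i) *If $\alpha\in\mathbb R$ and $-\infty\le\beta<\alpha$, then $\operatorname{cl}\Pi(\alpha,\beta)=\Gamma_{n-2}$.*

(ii) *If $\beta\in\mathbb R$, then $\operatorname{cl}\Pi(+\infty,\beta)=\Gamma_{n-1}^\beta$.*

(iii) *If $\alpha\in\mathbb R$, then $\pi\in\operatorname{cl}\Pi(\alpha,\alpha)$ if and only if $0_{n+1}\in\operatorname{conv}(z(T)\cup\{-(c,\alpha)\})$ and there is $(x,s)\in\mathbb R^n\times\mathbb R_+$, not zero, such that*

$$c'x=s\alpha\qquad\text{and}\qquad a_t'x\ge sb_t\ \text{ for all }t\in T .$$

*Proof* In (i) and (ii), the inclusions $\subset$ follow from Proposition 1 and Lemma 4. We prove the reverse inclusions.

(i) Let $(x,L)$ be an $(n-2)$-certificate of $\pi$, and put $u:=(x,0)$. Since $n\ge2$, a small change of $c$ within $x^\perp$ makes $c\ne0_n$. The complements in $H_x$ of the plane $\operatorname{span}\{(c,0),e\}$ are dense among the $(n-2)$-dimensional subspaces of $H_x$. We apply to $z$ and $L$ an orthogonal map that fixes $u$ and is close to the identity, and so we may assume that

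$$\mathbb R^{n+1}=L\oplus\mathbb R(c,\alpha)\oplus\mathbb Re\oplus\mathbb Ru.\tag{3}$$

Apply Lemma 5(ii) to

$$G:=\{(c,\alpha)+u/k:k\in\mathbb N\}\cup\{(c,\beta)\},$$

omitting $(c,\beta)$ if $\beta=-\infty$. We show that $\tilde\pi:=(\tilde z,c)$ belongs to $\Pi(\alpha,\beta)$.

By (3), there is a functional $w=(\bar x,-1)$ vanishing on $L$, $(c,\alpha)$ and $u$. For finite $\beta$, it satisfies $w'(c,\beta)=\alpha-\beta>0$. Since $Z$ is compact and $u$ is positive on it, $w+\rho u$ is non-negative on $L\cup G\cup Z$ for large $\rho$. By (2), $\bar x+\rho x$ is feasible for $\tilde P$, and its objective value is $\alpha$. On the other hand, $(c,\alpha)\in\operatorname{cl}\tilde N$. Hence $v^P(\tilde\pi)=\alpha$.

The functional $u$ is positive on $Z$ and on the vectors $(c,\alpha)+u/k$. Thus (2) gives

$$\tilde N\cap H_x=\begin{cases}L+\mathbb R_+(c,\beta),&\beta\in\mathbb R,\\ L,&\beta=-\infty .\end{cases}$$

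Every vector $(c,\gamma)$ lies in $H_x$. By (3), the only such vector in $\tilde N$ is $(c,\beta)$ in the first case, and there is none in the second. Hence $v^D(\tilde\pi)=\beta$.

(ii) By Lemma 6, we may assume that $\pi$ has an $(n-1)$-certificate $(x,L)$ with $(c,\beta)\in L$ and $e\notin L$. Apply Lemma 5(ii) to $G:=\{e+u/k:k\in\mathbb N\}$. Then $e\in\operatorname{cl}\tilde N$, so $\tilde P$ is inconsistent. Also $\tilde N\cap H_x=L$, and $(c,\gamma)\in L$ only for $\gamma=\beta$. Thus $(\tilde z,c)\in\Pi(+\infty,\beta)$.

(iii) Put $g:=(c,\alpha)$. The two stated conditions define a closed set, by normalizing $(x,s)$ and using compactness.

Let $\pi\in\Pi(\alpha,\alpha)$. Then $g\in\operatorname{cl}N$. Either $0_{n+1}\in\operatorname{conv}z(T)$, or $N$ is closed and $g\in N$. In both cases the first condition holds. Moreover, $g$ is a boundary point of $\operatorname{cl}K$, and a supporting functional $(x,-s)$ at $g$ gives the second condition.

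Conversely, assume both conditions. If $s=0$, normalize $x$ and apply the map $(p,\gamma)\mapsto(p+\delta\gamma x,\gamma)$ to $z$ and $g$, with small $\delta>0$. This preserves the last coordinate of $g$ and the first condition, and the second now holds with $s=\delta$. So we may assume $s>0$.

Write $\sum\lambda_tz_t=\mu g$, where $\lambda\ge0$, $\mu\ge0$ and $\mu+\sum\lambda_t=1$. For $\tilde z:=z+\delta g$, the point $x/s$ is feasible and has objective value $\alpha$. Also

$$\sum\lambda_t\tilde z_t=\Big(\mu+\delta\sum\lambda_t\Big)g,$$

so $g\in\tilde N$. By weak duality, $(\tilde z,c)\in\Pi(\alpha,\alpha)$. ∎

## 4 The primal-dual partition

The cells not covered by Theorem 1 are $\Pi_{UI}$, $\Pi_{IU}$ and $\Pi_{II}$. The next theorem therefore completes the description of the value partition as well.

**Theorem 2** *For every non-empty compact Hausdorff space $T$, the following statements hold.*

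(i) *$\pi\in\operatorname{cl}\Pi_{UI}$ if and only if $\min X\le0$.*

(ii) *$\pi\in\operatorname{cl}\Pi_{IU}$ if and only if $\max Y\ge0$ and $\dim\operatorname{span}(a(T)\cup\{c\})<|T|$.*

(iii) *$\pi\in\operatorname{cl}\Pi_{II}$ if and only if $\min X\le0\le\max Y$.*

(iv) *$\pi\in\operatorname{cl}\Pi_{BB}$ if and only if either $\pi\in\Pi_{BB}$, or $X$ and $Y$ are both non-empty and at least one of $\max X\ge0$ and $\min Y\le0$ holds.*

(v) *$\operatorname{cl}\Pi_{BI}=\Gamma_{n-2}$ and $\operatorname{cl}\Pi_{IB}=\Gamma_{n-1}$.*

*Proof* By Lemma 1, inconsistency of $D$ implies $\min X\le0$, inconsistency of $P$ implies $\max Y\ge0$, and both conditions are closed. On $\Pi_{IU}$, the family $(a_t)_{t\in T}$ is linearly dependent because $Y\ne\emptyset$, and $c$ lies in its span. This gives the dimension condition in (ii), which is closed too. Necessity in (i)–(iii) follows.

For sufficiency in (i) and (iii), take $x\in R$ with $c'x\le0$, and let $\delta>0$. The parameter $(a+\delta x,b,c-\delta x)$ has a consistent primal problem, which is unbounded along $x$. If also $\max Y\ge0$, then $(a,b+\delta,c-\delta x)\in\Pi_{II}$ by Lemma 1.

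For sufficiency in (ii), apply Lemma 3 with $V=\operatorname{span}(a(T)\cup\{c\})$. The resulting parameters satisfy $c\in M_r$ and $e\in N_r$, so they lie in $\Pi_{IU}$.

(iv) On $\Pi_{BB}$ we have $X\subset[0,\infty)$ and $Y\subset(-\infty,0]$, and one of these sets is non-empty. Thus the closed condition "$\max X\ge0$ or $\min Y\le0$" holds on $\operatorname{cl}\Pi_{BB}$. Let $\pi^r\in\Pi_{BB}$ converge to $\pi$. We must show that $\pi\in\Pi_{BB}$ if $X$ or $Y$ is empty.

If $X=\emptyset$, then $D$ is consistent. Any sequence of feasible points $x^r$ of $P_r$ is bounded, since otherwise $x^r/\|x^r\|$ would have a cluster point in $R$. Hence $P$ is consistent.

If $Y=\emptyset$, then $P$ is consistent, and some $x$ satisfies $(a^r_t)'x\ge1$ for all $t$ and all large $r$. Feasible solutions $\lambda^r$ of $D_r$ then satisfy $\sum\lambda_t^r\le(c^r)'x$. It follows that $\sum\lambda^r_ta_t\to c$, so $c\in\operatorname{cl}M=M$.

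Conversely, suppose that $X,Y\neq\emptyset$ and that $\max X\ge0$ or $\min Y\le0$. If $\xi\eta<0$ for all $\xi\in X$ and $\eta\in Y$, then necessarily $\min X>0>\max Y$, and $\pi\in\Pi_{BB}$.

Otherwise, take $x\in R$ and a probability vector $\lambda\in\mathbb R_+^{(T)}$ with $\sum\lambda_ta_t=0_n$ such that $\xi:=c'x$ and $\eta:=\sum\lambda_tb_t$ satisfy $\xi\eta\ge0$. Adding a small multiple of $x$ to $c$ and a small constant to $b$, we may assume $\xi\eta>0$. For $\delta>0$, put

$$s:=\delta\xi/\eta>0,\qquad \tilde a_t:=a_t+\delta c+(sb_t-\delta\xi)x .$$

Then $\tilde a_t'x\ge sb_t$ and $\sum\lambda_t\tilde a_t=\delta c$. Hence $(\tilde a,b,c)\in\Pi_{BB}$, and this parameter tends to $\pi$ as $\delta\to0$.

(v) The first equality follows from Theorem 1(i). Proposition 1 and Lemma 4 give $\operatorname{cl}\Pi_{IB}\subset\Gamma_{n-1}$. If an $(n-1)$-certificate has $e\notin L$, then $H_x=L\oplus\mathbb Re$, so $(c,\beta)\in L$ for some $\beta$. The reverse inclusion thus follows from Lemma 6 and Theorem 1(ii). ∎

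**Corollary 1** *A parameter belongs to $\operatorname{cl}\Pi(\alpha,\beta)$ for all $-\infty\le\beta\le\alpha\le+\infty$ if and only if it belongs to $\Gamma_{n-2}$. This is the case whenever $v^P$ is finite and $v^D<v^P$.*

*Proof* Necessity follows from Theorem 1(i). Let $\pi\in\Gamma_{n-2}$, so that $T$ is infinite. By (1), $\pi$ satisfies the conditions of Theorem 1(i), (ii) and Theorem 2(i)–(iii). It satisfies those of Theorem 1(iii) with $s=0$. The last assertion is Proposition 1. ∎

The last assertion does not extend to $\Pi_{IB}$.

*Example 1* Let $n=2$, $T=[0,1]\cup\{2\}$ and $c=0_2$. Take the constraints $x_1+t^2x_2\ge t$ for $t\in[0,1]$, together with $-x_1\ge0$. They force $x_1=0$ and $x_2\ge1/t$ for all $t\in(0,1]$, so $P$ is inconsistent. Every dual feasible solution is supported on $\{0,2\}$, so $v^D=0$ and $\pi\in\Pi_{IB}$. No $z_t$ vanishes, so $\pi\notin\Gamma_0$. By Proposition 1 and Lemma 4, every sufficiently close problem with finite primal value has zero duality gap.

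## 5 The partition into types

The *type* of $\pi$ is the set $A(\pi):=\{i:\pi\in\operatorname{cl}\Pi_i\}$ of accessible states. Every sufficiently small neighbourhood of $\pi$ meets exactly the states in $A(\pi)$. Consider the following sets of states:

$$A_1=\{BB\},\qquad A_2=\{UI\},\qquad A_3=\{IU\},$$

$$A_4=\{BB,UI\},\qquad A_5=\{BB,IU\},\qquad A_6=\{UI,IU,II\},$$

$$A_7=A_6\cup\{BB\},\qquad A_8=A_7\cup\{IB\},\qquad A_9=A_8\cup\{BI\}.$$

**Theorem 3** *If $T$ is infinite, the types that occur are exactly $A_1,\dots,A_9$. If $n+1\le|T|<\infty$, they are exactly $A_1,\dots,A_7$.*

*Proof* The dimension condition in Theorem 2(ii) now holds automatically. Theorem 2 and (1) give

$$\operatorname{cl}\Pi_{II}=\operatorname{cl}\Pi_{UI}\cap\operatorname{cl}\Pi_{IU},\qquad \operatorname{cl}\Pi_{BI}\subset\operatorname{cl}\Pi_{IB}\subset\operatorname{cl}\Pi_{BB}\cap\operatorname{cl}\Pi_{II}.$$

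So a type containing both $UI$ and $IU$ is one of $A_6,\dots,A_9$, and any other type is one of $A_1,\dots,A_5$. If $T$ is finite, then $\Gamma_{n-1}=\emptyset$, which excludes $A_8$ and $A_9$.

To see that the types occur, note first that Theorem 2 and (1) give the following types when $X=\{\xi\}$ and $Y=\{\eta\}$.

| signs of $(\xi,\eta)$ | $(+,-)$ | $(-,-)$ | $(+,+)$ | $(-,+)$ | $(0,+)$ |
|---|---|---|---|---|---|
| type | $A_1$ | $A_4$ | $A_5$ | $A_6$ | $A_7$ |

Table 2

Fix a unit vector $x$ and affinely independent $f_1,\dots,f_n\in x^\perp$ with sum zero. Choose distinct $t_0,\dots,t_n\in T$, with $t_1\in\operatorname{acc}T$ if $T$ is infinite. Choose continuous $\varphi_1,\dots,\varphi_n:T\to[0,1]$ with disjoint supports such that $\varphi_i(t_i)=1$ and $\varphi_i(t_0)=0$. Put

$$a:=\Big(1-\sum_i\varphi_i\Big)x+\sum_i\varphi_if_i,\qquad b\equiv\eta,\qquad c:=\xi x .$$

Then $X=\{\xi\}$ and $Y=\{\eta\}$, so all the types in Table 2 occur.

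Replacing each $f_i$ by $f_i-x$ and taking $b\equiv1$ gives $M=\mathbb R^n$ and type $A_3$. Taking $a\equiv x$ and $c=-x$ gives type $A_2$.

Finally, let $T$ be infinite. The null parameter has type $A_9$. For $\xi=\eta=0$, the parameter displayed above has the $(n-1)$-certificate $(x,x^\perp\times\{0\})$. Any representation of the origin as a convex combination of points of $z(T)$ uses all the points $(f_i,0)$, and these span a space of dimension $n-1$. Thus there is no $(n-2)$-certificate, and the type is $A_8$. ∎

**Corollary 2** *Let $|T|\ge n+1$.*

(i) *A partition of $\Pi$ obtained by grouping the duality states has the same stable parameters as the primal-dual partition if and only if no group contains $A_4$, $A_5$ or $A_6$.*

(ii) *If $T$ is infinite and $i\ne j$, then $\Pi_i\subset\operatorname{cl}\Pi_j$ exactly in the following cases: $i=BI$; $i=IB$ and $j\ne BI$; $i=II$ and $j\in\{UI,IU\}$.*

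*Proof* A parameter is stable for a grouping exactly when its type lies in one group. The types $A_4$, $A_5$, $A_6$ occur, and every type with more than one element contains one of them. This proves (i). For (ii), the inclusion $\Pi_i\subset\operatorname{cl}\Pi_j$ means that every type containing $i$ also contains $j$. ∎

The primal and the dual partitions both satisfy the condition in (i), so we recover the coincidence theorem of [7]. For $|T|\le n$, that theorem follows directly from Theorem 2. Indeed, if $Y=\emptyset$, only $BB$ and $UI$ can be accessible. If $Y\ne\emptyset$, then $a(T)$ does not span $\mathbb R^n$, so $\min X\le0\le\max X$ and both are accessible. Thus every primal-dual unstable parameter has $BB$ and $UI$ in its type, and both partitions separate these two states.

We turn to density. The next proposition reduces $X$ and $Y$ to single points with prescribed signs.

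**Proposition 2** *Let $|T|\ge n+1$ and $\sigma,\tau\in\{-1,1\}$. Suppose that $\sigma\xi\ge0$ for some $\xi\in X$ and $\tau\eta\ge0$ for some $\eta\in Y$. Then $\pi$ is a limit of parameters with $\tilde X=\{\tilde\xi\}$ and $\tilde Y=\{\tilde\eta\}$, where $\sigma\tilde\xi>0$ and $\tau\tilde\eta>0$.*

*Proof* We first reduce to finite $T$. Given $\delta>0$, choose a finite $T_0\subset T$ with $|T_0|\ge n+1$ such that $(0_n,\eta)\in\operatorname{conv}z(T_0)$ and the open sets

$$O_s:=\{t:\|z_t-z_s\|<\delta\}\setminus(T_0\setminus\{s\}),\qquad s\in T_0,$$

cover $T$. A partition of unity $(\varphi_s)$ subordinate to this cover satisfies $\varphi_s(s)=1$. For any vectors $\zeta_s$, the function $\sum\varphi_s\zeta_s$ is within $\delta+\max_s\|\zeta_s-z_s\|$ of $z$, and the convex hull of its range is $\operatorname{conv}\{\zeta_s:s\in T_0\}$. The sets $X$ and $Y$ depend only on this convex hull and on $c$. The restriction of $\pi$ to $T_0$ satisfies the hypothesis, so it suffices to treat finite $T$.

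Replacing $(a,b,c)$ by $(a,\tau b,\sigma c)$, we may assume $\sigma=\tau=1$. After a small change of $b$ and $c$, we may assume $\max Y>0$ and $c'x>0$ for some $x\in R$.

Say that a parameter has *level $d$* if there are a set $S\subset T$ with $|S|=d+1$, a strictly positive probability vector $\lambda$ on $S$, and a unit vector $x$ such that:

- the vectors $a_s$, $s\in S$, are affinely independent, $\sum\lambda_sa_s=0_n$ and $\sum\lambda_sb_s>0$;
- $c'x>0$, $a_s'x=0$ for $s\in S$, and $a_t'x>0$ for $t\notin S$.

Then $V:=\operatorname{cone}a(S)$ is a $d$-dimensional subspace of $x^\perp$. In particular $d\le n-1$ and $S\ne T$.

Maximize $\sum\lambda_tb_t$ over the probability vectors satisfying $\sum\lambda_ta_t=0_n$. An extreme optimal solution has a support $S$ satisfying the first condition, and $a_s'x=0$ on $S$. Adding $\delta x$ to $a_t$ for $t\notin S$ gives a parameter of some level.

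At level $n-1$ we have $R=\{x\}$, and $\lambda$ is the only probability vector with $\sum\lambda_ta_t=0_n$. Such a parameter has the required form. It remains to approximate a parameter of level $d<n-1$ by parameters of level $d+1$.

Consider the polyhedral cone

$$C:=\{v\in V^\perp:a_t'v\ge0\text{ for all }t\notin S\}.$$

It contains $x$ but not $-x$. Since $\dim V^\perp\ge2$, a small change of $c$ ensures that $C\ne\{v\in V^\perp:c'v\ge0\}$. The open half-space $\{v\in V^\perp:c'v>0\}$ then meets both $C$ and its complement, so it meets the boundary of $C$ in $V^\perp$. Thus there are a unit vector $v\in C$ and an index $t_1\notin S$ with $c'v>0$ and $a_{t_1}'v=0$.

Replace $a_s$ by $a_s-\delta a_{t_1}$ for $s\in S$, and $a_t$ by $a_t+\delta v$ for $t\notin S\cup\{t_1\}$. We have $a_{t_1}\notin V$, because $a_{t_1}'x>0$. Hence the new vectors indexed by $S\cup\{t_1\}$ are affinely independent. For small $\delta>0$, this index set, the weights $(\lambda,\delta)/(1+\delta)$ and the vector $v$ show that the new parameter has level $d+1$. ∎

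For $j=1,\dots,9$, define

$$\Sigma_j:=\{\pi:A(\pi)=A_j\},\qquad F_j:=\{\pi:A(\pi)\supset A_j\}=\bigcap_{i\in A_j}\operatorname{cl}\Pi_i .$$

Let $E$ be the set of parameters for which $M$ is a subspace of dimension $n-1$, $c\notin M$ and $\min Y>0$.

**Theorem 4** *Let $|T|\ge n+1$. Each $\Sigma_j$ is open in $F_j$, and*

$$\operatorname{cl}\Sigma_j=F_j\quad(j\ne4),\qquad\qquad \operatorname{cl}\Sigma_4=F_4\setminus E,$$

*where $E$ is a non-empty subset of $\Sigma_7$.*

*Thus $\Sigma_1\cup\Sigma_2\cup\Sigma_3$, the set of stable parameters, is open and dense in $\Pi$. Moreover, $\Sigma_4\cup\Sigma_5\cup\Sigma_6$ is relatively open and dense in the set of unstable parameters.*

*Proof* The set $\Sigma_j$ is obtained from the closed set $F_j$ by removing finitely many closed sets. So it is open in $F_j$, and $\operatorname{cl}\Sigma_j\subset F_j$. We now consider the reverse inclusion.

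*Cases $j=1,2,3$.* These say that $\operatorname{int}\Pi_i$ is dense in $\Pi_i$ for $i\in\{BB,UI,IU\}$. For $|T|\ge n+1$ this is proved in [6]; see [7, Lemma 3].

*Case $j=6$.* On $F_6$ we have $\min X\le0\le\max Y$. Apply Proposition 2 with $(\sigma,\tau)=(-1,1)$, and use Table 2.

*Cases $j=7,8,9$.* We have $F_9=\Sigma_9$ and $F_7\setminus\Sigma_7=F_8=\Gamma_{n-1}$. It suffices to approximate each $\pi\in\Gamma_{n-1}$ from $\Sigma_8$ and from $\Sigma_7$. By Lemma 6, we may assume that its certificate $(x,L)$ has $e\notin L$. Let $\hat\pi=(\hat z,c)\in\Gamma_{n-1}$ be given by Lemma 5(i).

If $\hat\pi\in\Gamma_{n-2}$, Carathéodory's theorem expresses the origin as a positive convex combination of at most $n-1$ distinct points of $\hat z(T)$. Since $\hat a_t'x\ge0$ for all $t$, these points lie in $H_x$, hence in $W$. This contradicts their linear independence. Therefore $\hat\pi\in\Sigma_8$.

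In the same way, every point $(0_n,\eta)$ of $\operatorname{conv}\hat z(T)$ lies in $\operatorname{conv}W\subset L$, so $\hat Y=\{0\}$. Adding $\delta>0$ to $\hat b$ gives a parameter with $0\in X$ and $Y=\{\delta\}$. By Theorem 2 and (1), it lies in $\Sigma_7$.

*Case $j=5$.* Let $\pi\in F_5\setminus\Sigma_5$. By Theorem 3, $\pi\in F_7$. Theorem 2 then gives $\min X\le0\le\max Y$, together with $\max X\ge0$ or $\min Y\le0$. If $\max X\ge0$, apply Proposition 2 with $(\sigma,\tau)=(1,1)$.

Otherwise $0\in Y$, since $Y$ is an interval. Take $x\in R$ and replace $a_t$ by $a_t+\delta b_tx$. The origin remains in $\operatorname{conv}z(T)$, and $x/\delta$ becomes feasible. We may thus assume $\max Y=0$.

Lemma 3, with $V=\mathbb R^n$, gives $\pi^r\to\pi$ with $M_r=\mathbb R^n$ and $\eta_r:=\max Y_r>0$. By Lemma 1(i), $\eta_r\to0$. The parameter $(a^r,b^r-\eta_r,c)$ has $X=\emptyset$ and $\max Y=0$. From it, $IU$ is accessible and $UI$ is not. Any further decrease of the right-hand side by a constant gives a parameter in $\Pi_{BB}$. Its type is therefore $A_5$.

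*Case $j=4$.* Let $\pi\in F_4\setminus(\Sigma_4\cup E)$. Again $\pi\in F_7$. If $\min Y\le0$, apply Proposition 2 with $(\sigma,\tau)=(-1,-1)$.

Otherwise $\min Y>0$ and $\min X\le0\le\max X$. We claim that $0\in X$. If not, $R$ is disconnected. The intersection of a convex cone with the unit sphere is disconnected only when the cone is a line. So $M$ is a hyperplane and $c\notin M$, contradicting $\pi\notin E$.

Take $x\in R$ with $c'x=0$, and a probability vector $\lambda$ with $\sum\lambda_ta_t=0_n$. Put $\tilde a:=a+\delta c+\delta^2x$. Then $\tilde a_t'x>0$ for all $t$, so $\tilde Y=\emptyset$, and $\sum\lambda_t\tilde a_t=\delta(c+\delta x)$. The continuous function

$$h(\theta):=\min_{v\in\tilde R}\,(c+\theta x)'v$$

thus satisfies $h(0)\le0\le h(\delta)$. Choose a zero $\theta\in[0,\delta]$ of $h$. The parameter $(\tilde a,b,c+\theta x)$ has $Y=\emptyset$ and $\min X=0$. It lies in $\Pi_{BB}$ by Lemma 1, and its type is $A_4$ by Theorem 2. Hence $\pi\in\operatorname{cl}\Sigma_4$.

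It remains to examine $E$. In the notation of the proof of Theorem 3, $(\sum_i\varphi_if_i,1,x)\in E$. Any $\pi\in E$ has $X=\{-\xi,\xi\}$ with $\xi>0$, and $\emptyset\ne Y\subset(0,\infty)$. So its type is $A_7$.

By Lemma 1(i), all parameters near such a $\pi$ satisfy $0\notin X$ and $Y\subset(0,\infty)$. Suppose that one of them has type $A_4$. As $IU$ is not accessible, it has $Y=\emptyset$. It then belongs to $\Pi_{BB}$ by Theorem 2(iv), so $\min X\ge0$. Accessibility of $UI$ gives $\min X\le0$. Thus $0\in X$, a contradiction, and $E\cap\operatorname{cl}\Sigma_4=\emptyset$.

Finally, every type contains $A_1$, $A_2$ or $A_3$, and every type with more than one element equals $A_4$ or $A_5$ or contains $A_6$. This gives the two density assertions. The openness assertions hold because the types of parameters near $\pi$ are subsets of $A(\pi)$. ∎
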